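# Sparse Identification of Hammerstein Systems With I.I.D. Inputs: Order-Free Numbers of Observations and the Role of Nonminimum-Phase Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many observations are needed to find the effective basis functions of a stochastic Hammerstein system. The inputs are i.i.d. with an unknown law, the noise is sub-Gaussian, and the basis functions are bounded. The conditioning of the basis and of the stable linear subsystem is held fixed. Suppose that $s$ of the $m$ basis functions are effective, that the smallest nonzero normalized coefficient has modulus $\mu$, and that the linear subsystem has $\nu$ nonminimum-phase zeros, delay included. Firstly, a polynomial-time algorithm is proposed which identifies the zero set from $\nu+\mu^{-2}+s\sqrt\nu$ observations, up to logarithmic factors. This number does not depend on the system orders, and the algorithm needs no knowledge of the orders, $\nu$, $s$ or $\mu$. Secondly, without a limit on computation, $\nu+\mu^{-2}$ observations are shown to be sufficient and, in the worst case, necessary, up to logarithmic factors. Thirdly, under the $k$-part bipartite planted clique conjecture, no polynomial-time algorithm can avoid the term $s\sqrt\nu$ in the worst case, provided that $s=o(\sqrt m)$ and that $s$ and $\nu$ are at least fixed powers of $m$.

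## I. Introduction

A Hammerstein system passes its input through a static nonlinearity and then through a linear filter. The nonlinearity is usually expanded in a large family of basis functions, of which only a few matter. Finding these few from an experiment of limited length is a basic problem of sparse identification.

The asymptotic theory is well developed. Zhao [1] proved strong consistency of least squares (LS) for Hammerstein systems with i.i.d. inputs. Zhao, Yin and Bai [2] showed that a weighted $L_1$ penalty finds the zero set after finitely many observations. Wang and Zhu [3] obtained the same conclusion by thresholding LS under the Lai–Wei condition [4]. They also raised the question of a definite number of observations for Hammerstein systems, and gave a formula for one. Finite-sample results for sparse linear state-space models can be found in [5].

A closely related problem in signal processing is sparse blind deconvolution. The lifting method of Ling and Strohmer [6] uses a number of measurements proportional to the product of the filter length and the sparsity. Near-linear numbers are known under additional assumptions, such as dominant entries in the unknown vectors [7]–[9].

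Three questions remain. Firstly, the formula in [3] contains the constants of almost sure bounds. These depend on the sample path, and their dependence on the dimensions is not given. Secondly, [1]–[3] estimate $p+qm$ parameters, where $p,q$ are the system orders and $m$ is the number of basis functions. It is not clear which of these dimensions must really be paid for. Thirdly, it is not known whether an efficient algorithm can attain the smallest possible number of observations.

The contributions of this paper are as follows. The upper bounds hold under Assumptions 1–3: i.i.d. inputs, a bounded basis, sub-Gaussian noise and a fixed conditioning constant.

1. We give a polynomial-time algorithm that identifies the zero set from $\nu+\mu^{-2}+s\sqrt\nu$ observations, up to logarithmic factors (Theorem 1 and Corollary 1). The orders $p,q$ do not appear, and may exceed the number of observations.
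2. We show that exhaustive search needs only $\nu+\mu^{-2}$ observations, and that this is optimal in the worst case, both up to logarithmic factors (Theorems 2 and 3).
3. Under a planted clique conjecture of Brennan and Bresler [10], we show that polynomial-time algorithms need $s\sqrt\nu/\log^6m$ observations in the worst case (Theorem 4). Here $s=o(\sqrt m)$, both $s$ and $\nu$ are at least fixed powers of $m$, and the input density is unknown.

Several ingredients are borrowed. Screening followed by a singular value decomposition comes from sparse principal component analysis [11], and the use of that decomposition for Hammerstein models goes back to [12]. The analysis of greedy selection follows [13]. Planted clique reductions for sparse estimation go back to [14]. We use the Gaussianization and rotation steps of [10], [15], and we place a spike in the unknown input covariance as in [16]. The new points are the control of the problem by $\nu$, an exchangeability argument that needs no mixing time, and a reduction built on nearly all-pass filters.

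Section II formulates the problem and the algorithm. Section III proves the upper bounds and compares them with earlier work. Section IV proves the lower bounds, and Section V concludes.

## II. Problem Formulation

### A. Some preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For an index set $J$, $x_J$ is a subvector and $M_J$ is the matrix of the columns in $J$. For a square matrix $Q$, let $\|Q\|_{(r)}=\max_{|J|\le r}\|Q_{JJ}\|$. Medians of vectors are taken coordinatewise. The letter $C$ denotes positive constants that depend only on the constant $\kappa$ of Section III.

### B. Sparse identification algorithm

Consider the Hammerstein system
$$
A(z)y_{k+1}=B(z)f(u_k)+w_{k+1},\qquad f=\sum_{j=1}^mc_jg_j, \tag{1}
$$
where $z$ is the backward shift, $A(z)=1-a_1z-\dots-a_pz^p$, $B(z)=b_1+\dots+b_qz^{q-1}$ and $m\ge2$. The vector $g=(g_1,\dots,g_m)^T$ is known. We fix the scale by $\|c\|=1$ and put
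$$
G(z)=zB(z)/A(z)=\sum_{i\ge1}h_iz^i,
$$
with $h_i=0$ for $i\le0$. The system is in steady state, so $y_k=G(z)f(u_k)+A^{-1}(z)w_k$ for all $k\in\mathbb Z$. The problem is to find
$$
H^*=\{j:c_j=0\}
$$
from $\{u_k,y_k\}_{k=1}^n$.

Let $S$ be the complement of $H^*$, $s=|S|$ and $\mu=\min_{j\in S}|c_j|$. Note that $s\le\mu^{-2}$. Let $\nu\ge1$ be the number of zeros of $zB(z)$ in $|z|<1$, counted with multiplicity. A minimum-phase system with unit delay has $\nu=1$.

The algorithm has one parameter, an even integer $\ell$ of logarithmic size. Put
$$
L=\lfloor n/\ell^{19}\rfloor,\qquad N=\ell^{14}L,\qquad R=320\ell+1,\qquad\alpha_n=L^{-1/2}.
$$
Cut the data into consecutive blocks of length $N+L$, and number the times inside a block $1,\dots,N+L$. For each block let $X$ and $Y$ be the matrices with rows
$$
g(u_k)^T-\frac1N\sum_{l=1}^Ng(u_l)^T\quad\text{and}\quad Y_k^T=(y_{k+1},\dots,y_{k+L}),\qquad k=1,\dots,N,
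$$
respectively. Let $M=Y^TX/N$ and $\hat\Sigma=X^TX/N$. Blocks are used in time order, each only once.

**Algorithm 1.**

- **Step 1 (screening).** Take $R$ pairs of blocks. For each $j$ and each power of two $D\le L$, let $T_j^D$ be the median over the pairs $(M,M')$ of $\sum_{i\le D}M_{ij}M'_{ij}$. For each $D$ select the $L$ indices with the largest $T_j^D$. Let $J_0$ be the union of these sets.
- **Step 2 (filter).** On one block, compute a leading unit left singular vector $\hat h$ of $M_{J_0}$.
- **Step 3 (selection).** Start from $J=\emptyset$ and do the following $\ell^2$ times. On each of $R$ blocks compute the LS coefficient $\beta$ of $Y\hat h$ on $X_J$, and $\hat\chi=X^T(Y\hat h-X_J\beta)/N$. Let $\tilde\chi$ be the median of the vectors $\hat\chi$. Add to $J$ the $L$ indices with the largest $|\tilde\chi_j|$.
- **Step 4 (thresholding).** Compute $\beta$ on each of $R$ blocks, and let $\tilde\beta$ be the median. Put $\hat S=\{j\in J:|\tilde\beta_j|\ge\alpha_n\}$.
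- **Step 5 (vote).** Run Steps 1–4 a total of $R$ times. Output the complement $H_n$ of the most frequent $\hat S$.

If $m<L$, selecting $L$ indices means selecting all of them. Singular LS problems are solved by the pseudoinverse. If $L=0$ or the blocks run out, the output is $\emptyset$. The running time is polynomial in $n$ and $m$.

## III. Theoretical Properties of the Sparse Identification Algorithm

We make the following assumptions, for some $\kappa\ge1$.

**Assumption 1.** The inputs are i.i.d., $|g_j|\le\kappa$ for all $j$, and $\Sigma=\operatorname{Cov}g(u_k)$ satisfies $\kappa^{-1}I\le\Sigma\le\kappa I$.

**Assumption 2.** The noise is independent of the inputs, and $\mathbb E[e^{tw_{k+1}}\mid w_l,\ l\le k]\le e^{\kappa^2t^2/2}$ for all real $t$.

**Assumption 3.** $A(z)\ne0$ for $|z|\le1$. On the unit circle $|G|\le\kappa$ and $|1/A|\le\kappa$. Moreover,
$$
\frac1{2\pi}\int_0^{2\pi}\log|G(e^{\mathrm i\omega})|\,d\omega\ge-\log\kappa. \tag{2}
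$$

**Remark 1.** The lower bound on $\Sigma$ quantifies the linear independence assumed in [1]–[3]. Every stable system with $B\ne0$ satisfies Assumption 3 for some $\kappa$, and zeros on the unit circle are allowed. No decay rate of $h_i$ is imposed.

### A. Set convergence of estimates

Throughout this subsection, $\ell\ge\log(nm)$, $\ell$ exceeds a sufficiently large constant $\ell_0(\kappa)$, and $n\ge\ell^{20}(\nu+\mu^{-2})$. Hence
$$
L\ge\ell(\nu+\mu^{-2})/2\ge s. \tag{3}
$$
The algorithm uses at most $C\ell^4$ blocks of length at most $2\ell^{14}L$, so the blocks do not run out.

We first recall a known result.

**Lemma 1** ([17]; see also [18, Ch. 12]). Let $\psi_1,\dots,\psi_N\in\mathbb R^d$ satisfy $\|\psi_k\|_\infty\le K$, let $r\le N$, and let $\varepsilon_k$ be independent fair signs. Then, with an absolute constant $C$,
$$
\mathbb E\Big\|\sum_k\varepsilon_k\psi_k\psi_k^T\Big\|_{(r)}\le CK\sqrt r\log^2(2dN)\Big\|\sum_k\psi_k\psi_k^T\Big\|_{(r)}^{1/2}.
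$$

The next lemma is a quantitative relative of the classical minimum energy delay property of minimum-phase filters. It is the reason that the orders disappear.

**Lemma 2.** If $D\ge\nu\log(10\kappa^4)$, then $\sum_{i\le D}h_i^2\ge1/(4\kappa^2)$.

*Proof.* By Jensen's formula and (2), the mean of $\log|G|$ on the circle of radius $\varrho<1$ is at least $-\log\kappa+\nu\log\varrho$. Concavity of the logarithm and Parseval's identity give
$$
\sum_ih_i^2\varrho^{2i}\ge\kappa^{-2}\varrho^{2\nu}.
$$
Take $\varrho^2=e^{-1/\nu}$. The right side is $1/(e\kappa^2)$. The terms with $i>D$ contribute at most $\kappa^2e^{-D/\nu}\le1/(10\kappa^2)$, and $1/e-1/10>1/4$. ∎

Put $h=(h_1,\dots,h_L)^T$. By (3) and Lemma 2, $1/(2\kappa)\le\|h\|\le\kappa$. Put $x_k=g(u_k)-\mathbb Eg(u_k)$ and $f_k=c^Tx_k$, so that $\mathbb Ef_k^2\le\kappa$ and $|f_k|\le2\kappa\sqrt s$. For a sequence $\eta$ on a block, define
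$$
\|\eta\|_*=\max_I\sup_\omega|I|^{-1/2}\Big|\sum_{k\in I}\eta_ke^{\mathrm ik\omega}\Big|,
$$
where $I$ ranges over the intervals of the block with $|I|\ge L$.

**Lemma 3.** Let $\eta=A^{-1}(z)w$, or let $\eta_k=\sum_l\lambda_lh_{k-l}f_l$ with deterministic $|\lambda_l|\le4$. Then
$$
\mathbb P(\|\eta\|_*>C\ell t)\le32n^3e^{-t},\qquad t\ge1.
$$
In particular, $\mathbb E\|\eta\|_*^2\le C\ell^4$.

*Proof.* Fix $I$ and $\omega$. In the second case the Fourier sum equals $\sum_l\lambda_l\sigma_lf_l$, where $\sigma_l=\sum_{k\in I}h_{k-l}e^{\mathrm ik\omega}$. Parseval's identity gives $\sum_l|\sigma_l|^2\le\kappa^2|I|$. The $L_1$ bound for the Dirichlet kernel gives $|\sigma_l|\le C\ell$. Since $s\le|I|$, Bernstein's inequality for the real and imaginary parts bounds the sum by $C\ell t\sqrt{|I|}$, except with probability $4e^{-t}$. In the first case, Parseval's identity and Assumption 2 give the same bound.

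A trigonometric polynomial of degree at most $n$ is bounded by twice its maximum on a uniform grid of $8n$ points. A union bound over this grid and at most $n^2$ intervals completes the proof. ∎

For a given block, let $\mathcal G$ be generated by the whole noise sequence and all inputs before the block. Everything computed from earlier blocks is $\mathcal G$-measurable. So is
$$
v_k=\sum_{l\le0}h_{k-l}f_l+A^{-1}(z)w_k.
$$
Call the block *calm* if $\|v\|_*\le C\ell^2$. By Lemma 3 with $t=10\ell$, the constant can be chosen so that all blocks are calm, except with probability $64e^{-6\ell}$.

Write $Y_k-\mathbb EY_k=hf_k+\xi_k$, where
$$
\xi_k(i)=v_{k+i}+\sum_{l\ge1,\ l\ne k}h_{k+i-l}f_l.
$$
The columns of $X$ sum to zero, and $\mathbb EY_k$ does not depend on $k$. With $\bar x=N^{-1}\sum_{k\le N}x_k$, we obtain
$$
M=h(\hat\Sigma c)^T+\Xi,\qquad\Xi=\frac1N\sum_{k=1}^N\xi_k(x_k-\bar x)^T. \tag{4}
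$$

The error $\xi_k$ depends on both past and future regressors. The next lemma deals with this. Call $\phi=\phi(u_1,\dots,u_N)\in\mathbb R^N$ a *contrast* if $\sum_k\phi_k=0$, $\|\phi\|\le1$, and permuting the arguments permutes the entries in the same way.

**Lemma 4.** Let $L\le r\le2\ell^2L$. On a calm block the following hold, with expectations conditional on $\mathcal G$.

(i) $\mathbb E\|\hat\Sigma-\Sigma\|_{(r)}\le C\ell^2\sqrt{r/N}$, and $\mathbb E|((\hat\Sigma-\Sigma)c)_j|\le C/\sqrt N$ for each $j$.

(ii) $\mathbb E\max_{|J|\le r}\|\Xi_J\|\le C\ell^6\sqrt{r/N}$.

(iii) $\mathbb E\|Q\sum_k\phi_k\xi_k\|\le C\ell^2\|Q\|_F$ for every matrix $Q$ and contrast $\phi$. Both $Q$ and the function $\phi$ may depend on $\mathcal G$.

*Proof.* (i) Let $W=\mathbb E\|N^{-1}\sum_kx_kx_k^T-\Sigma\|_{(r)}$. Symmetrization and Lemma 1 give
$$
W\le C\ell^2\sqrt{r/N}\sqrt{W+\kappa}.
$$
Since $\ell^2\sqrt{r/N}\le1$, we get $W\le C\ell^2\sqrt{r/N}$. Centering adds at most $r\,\mathbb E\|\bar x\|_\infty^2\le Cr\ell/N$. The second bound follows from $\operatorname{Var}(x_k(j)f_k)\le C$ and $\mathbb E|\bar x(j)c^T\bar x|\le C/N$.

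For (ii) and (iii) we decouple. Let $\Lambda$ be an independent uniform subset of $\{1,\dots,N\}$ of size $N/2$. Put $\lambda_l=0$ for $l\in\Lambda$, $\lambda_l=4(N-1)/N$ for the other $l\le N$, and $\lambda_l=2$ for $l>N$. Define
$$
\eta_k=2v_k+\sum_{l\ge1}\lambda_lh_{k-l}f_l,\qquad\zeta_k=(\eta_{k+1},\dots,\eta_{k+L})^T.
$$
Then $\xi_k=\mathbb E_\Lambda[1_{\{k\in\Lambda\}}\zeta_k]$. By convexity it suffices to fix $\Lambda$ and replace $\xi_k$ by $1_{\{k\in\Lambda\}}\zeta_k$.

The sequence $\eta$ is independent of the inputs in $\Lambda$, and $\mathbb E\|\eta\|_*^2\le C\ell^4$ by Lemma 3. Let $Z$ have rows $\zeta_k^T$, $k\in\Lambda$. Up to the order of its columns, $Z$ is a submatrix of convolution with $(\eta_1,\dots,\eta_{N+L})$. Therefore
$$
\|Z\|\le\sqrt{2N}\,\|\eta\|_*. \tag{5}
$$

(ii) The part of $N\Xi_J$ containing $\bar x$ has norm at most $\sqrt N\|Z\|\sqrt r\|\bar x\|_\infty$. The expectation of this bound is at most $C\ell^3\sqrt{rN}$.

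For the other part, condition on $\eta$ and symmetrize the $x_k$, $k\in\Lambda$. Let $O$ be the orthogonal Hartley matrix, with entries $L^{-1/2}(\cos+\sin)(2\pi ij/L)$. Then $\|O\zeta_k\|_\infty\le\sqrt2\|\eta\|_*$. Stack $O\zeta_k$ and $x_k$ into one vector $\psi_k$. The matrix $O\sum_{k\in\Lambda}\varepsilon_k\zeta_kx_{k,J}^T$ lies in a principal submatrix of $\sum_{k\in\Lambda}\varepsilon_k\psi_k\psi_k^T$ of order at most $2r$. By Lemma 1, the expected maximum of its norm over $J$ is at most
$$
C\ell^2\sqrt r\;\mathbb E\Big[(\|\eta\|_*+1)\Big(\|Z\|^2+\Big\|\sum_kx_kx_k^T\Big\|_{(2r)}\Big)^{1/2}\Big].
$$
For positive semidefinite matrices, $\|\cdot\|_{(2r)}\le2\|\cdot\|_{(r)}$. The Cauchy–Schwarz inequality, (5) and the bound on $W$ now give $C\ell^6\sqrt{rN}$.

(iii) Let $\sigma=\sum_{k\in\Lambda}\phi_k$. The $\phi_k$ are exchangeable and sum to zero, so $\mathbb E\phi_k\phi_l\le0$ for $k\ne l$. Hence $\mathbb E\sigma^2\le1$.

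Condition further on the inputs outside $\Lambda$ and on the unordered inputs in $\Lambda$. Then the $\zeta_k$ are fixed, while $(\phi_k)_{k\in\Lambda}$ is a uniform permutation of fixed numbers. By the variance formula for permutation sums, the conditional second moment of the norm of $\sum_{k\in\Lambda}(\phi_k-\sigma/|\Lambda|)Q\zeta_k$ is at most
$$
\|ZQ^T\|_F^2/(|\Lambda|-1).
$$
The remaining term has norm at most $|\sigma|\,\|ZQ^T\|_F/\sqrt{|\Lambda|}$. Now use $\|ZQ^T\|_F\le\|Z\|\|Q\|_F$, (5) and the Cauchy–Schwarz inequality. ∎

**Theorem 1 (Number of observations).** Let Assumptions 1–3 hold. There is $\ell_0(\kappa)$ such that, if $\ell\ge\max\{\ell_0(\kappa),\log(nm)\}$ and
$$
n\ge\ell^{20}\big(\nu+\mu^{-2}+s\sqrt\nu\big),
$$
then Algorithm 1 satisfies $\mathbb P(H_n\ne H^*)\le e^{-3\ell}$.

*Proof.* We repeatedly consider $R$ successive trials, each using one block or one pair of blocks. A failure is counted only if the blocks of the trial are calm. If each failure has conditional probability at most $1/8$, the Azuma–Hoeffding inequality shows that at most $R/4$ trials fail, except with probability $e^{-R/32}\le e^{-10\ell}$.

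We use this fact at most $nm+1$ times. Including the event that some block is not calm, the total exceptional probability is at most $64e^{-6\ell}+2e^{-9\ell}\le e^{-3\ell}$. We work outside these exceptional events.

*Step 1.* Put $\gamma=\Sigma c$. Then $\|\gamma_S\|\ge c^T\gamma\ge1/\kappa$. Let $D$ be the least power of two with $D\ge\nu\log(10\kappa^4)$. By (3), $D\le L$. Put $h'=(h_1,\dots,h_D)^T$, so that $\|h'\|\ge1/(2\kappa)$.

Write the first $D$ entries of column $j$ of $M$ as $\gamma_jh'+e$. Apply (4) and Lemma 4(i),(iii), with the contrast $X_j/(\kappa\sqrt N)$. For every $\mathcal G$-measurable $Q$,
$$
\mathbb E\|Qe\|\le C\ell^2\|Q\|_F/\sqrt N.
$$
The statistic of a pair of blocks is
$$
\gamma_j^2\|h'\|^2+\gamma_jh'^T(e+e')+e^Te'.
$$
Take $Q=e^T$ in the second block and then $Q=I$ in the first. This bounds the expectation of $|e^Te'|$ on calm blocks by $C\ell^4\sqrt D/N$. The middle term has expected modulus at most $C\ell^2|\gamma_j|\|h'\|/\sqrt N$. Markov's inequality, the inequality $2xy\le x^2+y^2$ and the median give, for all $j$,
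$$
\big|T_j^D-\gamma_j^2\|h'\|^2\big|\le\tfrac12\gamma_j^2\|h'\|^2+\epsilon_1,\qquad\epsilon_1=C\ell^4\sqrt\nu/N.
$$
Let $U\subset J_0$ consist of the $s$ indices with the largest $T_j^D$. Comparing the sums over $U$ and $S$ yields
$$
\tfrac32\|h'\|^2\|\gamma_U\|^2\ge\tfrac12\|h'\|^2\|\gamma_S\|^2-2s\epsilon_1.
$$
Since $L\ge s\sqrt\nu$, we have $s\epsilon_1\le C\ell^{-10}$. This is the only use of the term $s\sqrt\nu$. For large $\ell_0$ we conclude that
$$
\|\gamma_{J_0}\|\ge1/(2\kappa). \tag{6}
$$

*Step 2.* We have $|J_0|\le2\ell L$. Define
$$
\epsilon_2=\max_{|J|\le2\ell L}\|M_J-h\gamma_J^T\|.
$$
By (4) and Lemma 4 with $r=3\ell L$, $\mathbb E\epsilon_2\le C\ell^{-1/2}$. Hence $\epsilon_2\le1/(16\kappa^2)$ in at least $3R/4$ of the runs. In such a run,
$$
|\hat h^Th|\,\|\gamma_{J_0}\|\ge\|M_{J_0}\|-\epsilon_2\ge\|h\|\|\gamma_{J_0}\|-2\epsilon_2\ge\tfrac12\|h\|\|\gamma_{J_0}\|.
$$
Thus $\theta=(\hat h^Th)c$ has support $S$, and by (3),
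$$
\|\theta\|\le\kappa,\qquad\min_{j\in S}|\theta_j|\ge\mu/(4\kappa)\ge2\alpha_n. \tag{7}
$$
It remains to show that every such run returns $S$.

*Step 3.* For the current $J$, let $\theta^J$ minimize $(\theta-x)^T\Sigma(\theta-x)$ over vectors $x$ supported on $J$. Put
$$
\Delta=\theta-\theta^J,\qquad\chi=\Sigma\Delta,\qquad\mathcal E(J)=\Delta^T\Sigma\Delta.
$$
Then $\chi_J=0$. If $\Pi$ is the projection onto the column space of $X_J$, then
$$
\hat\chi=\tfrac1NX^T(I-\Pi)X\Delta+\tfrac1NX^T(I-\Pi)(\hat h^T\xi_k)_{k\le N}. \tag{8}
$$

Call a block *regular* if $\|\hat\Sigma-\Sigma\|_{(2\ell^2L)}\le\rho:=C\ell^{-4}$. Call it *good for $j$* if, in addition, entry $j$ of the last term in (8) has modulus at most $\epsilon_3:=C\ell^{-5}\alpha_n$. Apply Lemma 4(i),(iii) with the contrast $(I-\Pi)X_j/(\kappa\sqrt N)$. For suitable constants, a calm block is good for $j$ with conditional probability at least $7/8$. So at least $3R/4$ blocks are good for each $j$.

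On a regular block the first term of (8) equals $\chi+e$, where
$$
e=(\hat\Sigma-\Sigma)\Delta-\hat\Sigma_J\hat\Sigma_{JJ}^{-1}\big((\hat\Sigma-\Sigma)\Delta\big)_J.
$$
Since $\rho\le1/(2\kappa)$, we have $\|e_U\|\le5\kappa^2\rho\|\Delta\|$ whenever $|U|\le s$.

At least $R/2$ blocks satisfy $|\hat\chi_j-\chi_j|\ge|\tilde\chi_j-\chi_j|$, and at least $R/4$ of these are good for $j$. Therefore
$$
\big(|\tilde\chi_j-\chi_j|-\epsilon_3\big)_+^2\le\frac4R\sum_{\text{regular blocks}}e_j^2.
$$
Summing over $j\in U$ gives, for all $|U|\le s$,
$$
\|(\tilde\chi-\chi)_U\|\le\epsilon_3\sqrt{|U|}+10\kappa^2\rho\|\Delta\|. \tag{9}
$$

Suppose that $W=S\setminus J$ has $t\ge1$ elements. By (7), $\|\Delta\|\ge\alpha_n\sqrt t$. Also,
$$
\|\Delta\|^2/\kappa\le\mathcal E(J)=\Delta_W^T\chi_W,
$$
so $\|\chi_W\|\ge\|\Delta\|/\kappa$. Let $U$ consist of the $t$ indices with the largest $|\tilde\chi_j|$. Applying (9) to $U$ and $W$ gives
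$$
\|\chi_U\|\ge\|\chi_W\|-C\ell^{-4}\|\Delta\|\ge\|\Delta\|/(2\kappa).
$$

The algorithm adds $U$ to $J$. Adding $\chi_U/\kappa$ to $\theta^J$ lowers the quadratic form by at least $\|\chi_U\|^2/\kappa\ge\mathcal E(J)/(4\kappa^4)$. If $S\not\subset J$ after all $\ell^2$ rounds, it follows that
$$
e^{-\ell}/\kappa\le\alpha_n^2/\kappa\le\mathcal E(J)\le\kappa^3e^{-\ell^2/(4\kappa^4)}.
$$
This is false for large $\ell_0$. Hence $S\subset J$.

*Step 4.* On a regular block we now have
$$
\beta-\theta_J=(X_J^TX_J)^{-1}X_J^T(\hat h^T\xi_k)_{k\le N}.
$$
As a contrast, take column $j$ of $\sqrt{N/(2\kappa)}\,X_J(X_J^TX_J)^{-1}$ on regular blocks, and zero otherwise. Lemma 4 and the median give $|\tilde\beta_j-\theta_j|\le C\ell^{-5}\alpha_n<\alpha_n$ for every $j\in J$. By (7), $\hat S=S$.

At least $3R/4$ runs return $S$, so $H_n=H^*$. ∎

**Corollary 1 (Set convergence).** Let Assumptions 1–3 hold and let $0<\delta<1$. Run Algorithm 1 at each time $n$ with $\ell=2\lceil\log(nm/\delta)\rceil$. Put
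$$
\Psi=\nu+\mu^{-2}+s\sqrt\nu,\qquad N_0=C\Psi\log^{20}(m\Psi/\delta).
$$
Then $\mathbb P(H_n=H^*\text{ for all }n\ge N_0)\ge1-\delta$. Moreover, almost surely $H_n=H^*$ for all large $n$.

*Proof.* For large $C$, Theorem 1 applies to every $n\ge N_0$. The error probabilities are at most $(\delta/(nm))^6$, and their sum is below $\delta$. Apply the union bound and the Borel–Cantelli lemma. ∎

**Remark 2.** The level $\delta$ cannot be removed. With Gaussian noise, the laws of finitely many observations under different $c$ are mutually absolutely continuous. So no deterministic $N_0$ works with probability one for two different zero sets.

**Theorem 2 (Exhaustive search).** Omit Step 1 of Algorithm 1, and in Step 2 let $J_0$ maximize $\|M_J\|$ over $|J|\le L$. Under Assumptions 1–3 and the same condition on $\ell$, the conclusion of Theorem 1 holds whenever $n\ge\ell^{20}(\nu+\mu^{-2})$.

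*Proof.* If $\epsilon_2\le1/(16\kappa^2)$, then $\|M_{J_0}\|\ge\|M_S\|$ gives $\|h\|\|\gamma_{J_0}\|\ge\|h\|\|\gamma_S\|-2\epsilon_2$. This implies (6). Since $\epsilon_2$ is uniform in $J$, the rest of the proof is unchanged. ∎

### B. Comparison with earlier numbers of observations

Table I omits logarithmic factors.

**Table I. Numbers of observations**

| Method | Number of observations | Polynomial time |
|---|---|---|
| Penalized LS [2] | finite, not quantified | yes |
| Thresholded LS [3] | $\mu^{-2}$ times path-dependent constants of a regression with $p+qm$ unknowns | yes |
| Lifting [6], circular convolution model | $qs$ | yes |
| Algorithm 1 | $\nu+\mu^{-2}+s\sqrt\nu$ | yes |
| Theorem 2 | $\nu+\mu^{-2}$ | no |

The rows rest on different assumptions. The results of [2], [3] allow weaker moment conditions, and their general theorems cover feedback. The result of [6] concerns coefficient recovery and does not involve $\mu$.

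Condition (2) was used only through Lemma 2. If $A=1$, it can be replaced by $\sum_ib_i^2\ge\kappa^{-2}$, provided that $\nu$ is replaced by $q$. When the nonzero $c_j$ have comparable sizes, the support is then found from about $q+s\sqrt q$ observations, with no dominant entry in $b$ or $c$.

## IV. Lower Bounds on the Number of Observations

In this section $\nu,s,\mu$ are given bounds, with $2\le s\le\mu^{-2}$. Let $\mathcal C(\nu,s,\mu)$ be the class of systems and input laws with the following properties:

- Assumptions 1–3 hold with $\kappa=3$, and the noise is i.i.d. Gaussian.
- The input has a positive density on $[0,1]$, and $g_j(u)=\operatorname{sgn}\sin(2^j\pi u)$ are the Rademacher functions.
- $G$ has at most $\nu$ zeros in $|z|<1$.
- $c$ has at most $s$ nonzero entries, each of modulus at least $\mu$.

An algorithm *succeeds* if it outputs $H^*$ with probability at least $2/3$ for every member of the class.

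### A. Arbitrary algorithms

The following is the usual Fano argument for support recovery, combined with a delay.

**Theorem 3.** If $m\ge9$, every successful algorithm needs
$$
n\ge\nu+\frac{\log(m-1)}{3\mu^2}.
$$

*Proof.* Take uniform inputs, standard Gaussian noise, $A=1$ and $G=z^\nu$. Consider $f=\sqrt{1-\mu^2}\,g_1+\mu g_j$ for $j=2,\dots,m$. The first $\nu$ outputs are independent of the other data, and their law does not depend on $j$. So the Kullback–Leibler divergence between any two of these models is $(n-\nu)_+\mu^2$. Fano's inequality gives
$$
(n-\nu)_+\mu^2\ge\tfrac23\log(m-1)-\log2\ge\tfrac13\log(m-1).\qquad∎
$$

### B. Polynomial-time algorithms

Consider a $d\times m$ binary matrix whose rows are split into $K$ known groups of equal size. Under the null hypothesis its entries are independent fair bits. Under the alternative, one row from each group and a set $S$ of $s$ columns are chosen uniformly, and the corresponding $Ks$ entries are set to one.

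**Assumption 4** ($k$-part bipartite planted clique conjecture, [10, Conjecture 2.3]). Let $d$ and $m$ be polynomial in one another, $K=o(\sqrt d)$ and $s=o(\sqrt m)$. Then no randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large $m$.

As usual in such reductions, algorithms may use real arithmetic and draw uniform and Gaussian variables.

We need a linear space of filters in which every sign combination is nearly all-pass. The construction carries the constant-envelope principle of minimum shift keying into the frequency domain. It uses a smooth window of the kind in [19].

**Lemma 5.** Let $d$ be even and $\nu\ge4d$. There is a linear map $a\mapsto G_a(z)=\sum_{i=1}^\nu h_i(a)z^i$ from $\mathbb R^d$ to real polynomials such that $\sum_ih_i(a)^2\le\|a\|^2/d$ and
$$
\sup_{|z|=1}\big||G_a(z)|-1\big|\le Cd\,e^{-\sqrt{\nu/d}/C}\qquad\text{for all }a\in\{\pm1\}^d.
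$$

*Proof.* For $0\le x\le1$ let $\vartheta(x)$ be $\int_0^xe^{-1/(t(1-t))}dt$, normalized so that $\vartheta(1)=1$. Put $\psi(x)=\cos(\frac\pi2\vartheta(|x|))$ for $|x|\le1$ and $\psi(x)=0$ otherwise. Then
$$
\psi(x)^2+\psi(1-x)^2=1,\qquad0\le x\le1.
$$
The function $\psi$ has compact support and is of Gevrey class 2. Hence its Fourier transform satisfies $|\hat\psi(x)|\le Ce^{-\sqrt{|x|}/C}$.

For $t\in\mathbb Z/2d\mathbb Z$, let $\psi_t(\omega)$ be the $2\pi$-periodization of $\psi(d\omega/\pi-t)$. Put $\sigma_t=\mathrm i^ta_t$ for $1\le t\le d$, $\sigma_0=a_d$ and $\sigma_{-t}=\bar\sigma_t$. This is consistent because $d$ is even. The function $F_a=\sum_t\sigma_t\psi_t$ satisfies $F_a(-\omega)=\overline{F_a(\omega)}$, so its Fourier coefficients are real.

Only neighbouring windows overlap. Of two neighbouring $\sigma_t$, one is real and the other is imaginary. Hence
$$
|F_a|^2=\sum_t|\sigma_t|^2\psi_t^2,\qquad\sum_t\psi_t^2=1.
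$$
The mean of $|F_a|^2$ is therefore $\|a\|^2/d$, and $|F_a|\equiv1$ for sign vectors.

For a sign vector, the $j$th Fourier coefficient of $F_a$ has modulus at most $|\hat\psi(\pi j/d)|$. Let $D=\lfloor(\nu-1)/2\rfloor$. Define $G_a$ by keeping the terms with $|j|\le D$ and multiplying by $z^{D+1}$. Summing the omitted coefficients gives the stated bound. ∎

**Theorem 4 (Computational lower bound).** Let Assumption 4 hold and fix $\epsilon>0$. Let $\nu,s,\mu$ depend on $m$, with
$$
\nu\ge m^\epsilon,\qquad m^\epsilon\le s=o(\sqrt m),\qquad s\le\mu^{-2}.
$$
Then no randomized polynomial-time algorithm using $n\le s\sqrt\nu/\log^6m$ observations succeeds on $\mathcal C(\nu,s,\mu)$ for all large $m$.

*Proof.* Suppose that such an algorithm exists. Theorem 3 gives $n\ge\nu$, and so
$$
\nu\le n\le s^2/\log^{12}m\le m. \tag{10}
$$
Let $d$ be the largest power of two not exceeding $\nu/\log^3m$. Let $K$ be the largest power of two not exceeding $\sqrt{d/\log m}$. These parameters are covered by Assumption 4, and $K\ge\sqrt\nu/(3\log^2m)$. By Lemma 5,
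$$
\epsilon_0:=\max_{a\in\{\pm1\}^d}\sup_{|z|=1}\big||G_a(z)|^2-1\big|
$$
decays faster than every power of $m$.

We turn a binary matrix into input–output data. Until the last step, we analyse the procedure under the alternative, conditionally on the planted rows and columns.

*Step 1: a Gaussian matrix.* Let $\tau=1/\log m$, and let $\varphi_\tau$ be the $\mathcal N(\tau,1)$ density. Replace each one by a sample from $\varphi_\tau$. Replace each zero by a sample from the density proportional to $(2\varphi_0-\varphi_\tau)_+$, obtained by rejection sampling. A fair bit is mapped to within total variation distance
$$
\int(\varphi_\tau-2\varphi_0)_+\le Ce^{-(\log m)^2/C}
$$
of $\mathcal N(0,1)$.

Multiply each group of rows by the orthogonal Hadamard matrix of order $d/K$. Up to total variation $o(1)$, the result is
$$
W=\lambda ac^T+Z,\qquad c=1_S/\sqrt s,\qquad\lambda^2=\tau^2sK/d\ge\frac{n\log^2m}{3d}.
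$$
Here $a\in\{\pm1\}^d$ is unknown, and $Z$ has independent standard Gaussian entries.

*Step 2: the data.* Draw independent standard Gaussian variables $v_1,\dots,v_{n+\nu}$. Define the $n\times d$ matrix $V$ by
$$
(Va')_k=\sum_ih_i(a')v_{k+i},\qquad a'\in\mathbb R^d.
$$
By Lemma 5 and the grid argument of Lemma 3, with probability $1-o(1)$,
$$
\|V\|^2\le\frac1d\sup_\omega\Big|\sum_kv_ke^{\mathrm ik\omega}\Big|^2\le\frac{Cn\log m}d\le\lambda^2.
$$
If $\|V\|>\lambda$, the test accepts the null hypothesis. Otherwise, with a fresh standard Gaussian matrix $Z'$, form
$$
U=\lambda^{-1}VW+(I-\lambda^{-2}VV^T)^{1/2}Z'.
$$
Put $\xi=Va$. Given $v$, the matrix $U-\xi c^T$ has independent standard Gaussian entries.

Put $x_k(j)=\operatorname{sgn}U_{kj}$. Draw $u_k$ uniformly from the dyadic interval on which $g=x_k$. Put $y_k=v_k+w'_k$, with fresh standard Gaussian $w'_k$. Up to total variation $o(1)$, given $(\xi,y)$ the signs are independent, with
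$$
\mathbb P(x_k(j)=1\mid\xi,y)=\Phi(\xi_kc_j), \tag{11}
$$
where $\Phi$ is the standard normal distribution function.

*Step 3: the data are close to those of a Hammerstein system.* We make three changes of law, each of which costs $o(1)$ in total variation.

Firstly, $(\xi_k,y_k)_{k\le n}$ is a section of a stationary Gaussian process. Replace it by the process in which $\xi$ is standard white noise and $y=G_a(z)\xi+w'$, keeping (11). The two spectral matrices are
$$
\begin{pmatrix}|G_a|^2&\bar G_a\\G_a&2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&\bar G_a\\G_a&|G_a|^2+1\end{pmatrix}.
$$
They differ by at most $\epsilon_0$ in norm. The second has determinant one and trace at most four, so it is at least $I/4$. The covariance matrices of the sections inherit both bounds. The Gaussian divergence formula and Pinsker's inequality bound the cost by $C\sqrt n\,\epsilon_0$.

Secondly, the pairs $(\xi_k,x_k)$ are now i.i.d., and we extend them to $1-\nu\le k\le n$. Put $\beta_0=\sqrt{2/\pi}$. Replace their common law by the law $\mathbb Q$ on $\mathbb R\times\{\pm1\}^m$ with density proportional to
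$$
\exp\big(-\tfrac12(1+\beta_0^2)\xi^2+\beta_0\xi\,c^Tx\big).
$$
Under $\mathbb Q$ the density of $\xi$ is proportional to $\varphi_0(\xi)e^{-\Gamma(\xi)}$, where
$$
0\le\Gamma(\xi)=\tfrac12\beta_0^2\xi^2-s\log\cosh(\beta_0\xi/\sqrt s)\le\xi^4/(12s).
$$
Its squared Hellinger distance from $\varphi_0$ is therefore at most $C/s^2$.

Given $\xi$, the signs are independent under $\mathbb Q$, and $x(j)=1$ with probability $\frac12(1+\tanh(\beta_0\xi c_j))$. The functions $\Phi(t)$ and $\frac12(1+\tanh\beta_0t)$ agree to second order at zero. So the corresponding Bernoulli laws have squared Hellinger distance at most $Ct^6$ for all $t$. Summing over $j\in S$ gives $C\xi^6/s^2$. The two laws of one pair thus have squared Hellinger distance at most $C/s^2$. By (10), the total cost is at most $C\sqrt{n+\nu}/s=o(1)$.

Thirdly, under $\mathbb Q$ we have exactly
$$
\xi_k=\frac{\beta_0}{1+\beta_0^2}\,c^Tx_k+e_k,
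$$
where $e_k\sim\mathcal N(0,(1+\beta_0^2)^{-1})$ is independent of $x_k$. Hence
$$
y_k=\frac{\beta_0}{1+\beta_0^2}\,G_a(z)f(u_k)+G_a(z)e_k+w'_k. \tag{12}
$$
The last two terms form a Gaussian process independent of the inputs. Its spectral density is within $\epsilon_0$ of $1+(1+\beta_0^2)^{-1}$. Replacing it by white noise of this variance costs at most $C\sqrt n\,\epsilon_0$.

*Step 4: the system belongs to the class.* It has $A=1$ and noise variance below two. Its transfer function is a polynomial of degree at most $\nu$ that vanishes at zero. Its gain tends uniformly to $\beta_0/(1+\beta_0^2)\approx0.49$. The input has a positive step density, and each nonzero $c_j$ equals $s^{-1/2}\ge\mu$.

Under $\mathbb Q$ the signs have mean zero, and those outside $S$ are independent of all the others. Any two signs in $S$ have the same covariance
$$
\mathbb E_{\mathbb Q}\tanh^2(\beta_0\xi/\sqrt s)\in[0,1/s]
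$$
for large $m$, because $\mathbb E_{\mathbb Q}\xi^2\le1+o(1)$. So the eigenvalues of $\Sigma$ lie in $[1-1/s,2]$. Assumptions 1–3 therefore hold with $\kappa=3$.

*Step 5: the test.* Run the identification algorithm on the data. Reject the null hypothesis if it reports exactly $s$ effective indices and at least $K$ rows of the binary matrix equal one in all these columns.

Under the alternative the test rejects with probability at least $2/3-o(1)$. Under the null hypothesis, an all-one $K\times s$ submatrix exists with probability at most $d^Km^s2^{-Ks}\to0$. All steps take polynomial time, which contradicts Assumption 4. ∎

**Example 1.** Let $\mu^{-2}=s$ and $m=s^3$, and ignore logarithmic factors.

- For minimum-phase systems with unit delay, Algorithm 1 needs $s$ observations, whatever the orders.
- For $\nu=s$, exhaustive search still needs $s$ observations, while Algorithm 1 needs $s^{3/2}$. Under Assumption 4, no polynomial-time algorithm improves this exponent.

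The hard systems (12) all have almost the same flat amplitude response as a scaled unit delay. Their difficulty comes from the phase.

## V. Conclusion

For well-conditioned Hammerstein systems with i.i.d. inputs, bounded basis functions and sub-Gaussian noise, the worst-case number of observations for identifying the zero set is $\nu+\mu^{-2}$, up to logarithmic factors. A polynomial-time algorithm attains $\nu+\mu^{-2}+s\sqrt\nu$. Under Assumption 4, this is optimal among such algorithms in the range of Theorem 4, again up to logarithmic factors. Neither number depends on the system orders.

The logarithmic exponents were chosen to keep the proofs short and are too large for practical use, so reducing them is one open problem. The proof of Theorem 4 uses the Rademacher basis and an unknown input density. It remains open whether the same bound holds for a known density or for a trigonometric basis. Designed inputs and feedback also deserve further study.
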